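\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defs}[theorem]{Definition}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sa}{{\langle\alpha\rangle}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Exact Inference\\ in Linear Models with Stable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable distributions are a standard model for heavy-tailed data, but few of them have an elementary density. For a linear model with independent stable inputs, Bickson and Guestrin gave closed formulas linking the parameters of the hidden variables to those of the observations. They also gave an iteration, Stable-Jacobi, that converges to the hidden parameters.

We derive their exact inference theorem directly from the definition of a stable law, using one scalar identity. The identity turns the model into a triangular linear system that has the same form for every exponent $0<\alpha\le2$. The argument needs no rule for summing stable variables, and it includes the noise term that the original proof leaves out. The convergence theorem follows from the same system. The printed statement needs a few corrections, which we list and justify by examples.
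\end{abstract}

\section{Introduction}
Measurements of network traffic are sums of individual flows, and the flows often have heavy tails. This led Bickson and Guestrin \cite{BG} to study the model $Y=AX+Z$ with independent stable inputs. Their main theorem \cite[Thm.~4.3]{BG} computes the marginal laws of $Y$ from those of $X$, and those of $X$ from those of $Y$. A companion theorem \cite[Thm.~4.5]{BG} obtains the same answer by iteration.

The formulas are nonlinear in the usual parameters and change form at $\alpha=1$. The original proof quotes the rule for adding two stable variables, and then follows the scale, skew and shift separately through a sum of $n$ terms. We instead work with the coefficients of the logarithm of the characteristic function (cf), on which both addition and scaling of variables act linearly (Section~2). We then specify the inference task (Section~3), state the results (Section~4) and give examples (Section~5). The proofs are in Section~7.

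The contributions are as follows.
\begin{itemize}
\item We prove both parts of the exact inference theorem by a single substitution, for all $\alpha$, with arbitrary skew and with noise.
\item We deduce the convergence of Stable-Jacobi under the original two spectral conditions.
\item The convergence theorem assumes stability only of the observations. We prove that the hidden variables are then stable too, a step taken for granted in \cite{BG}. The main theorem does not need this step.
\end{itemize}

\subsection{Related work}
Three lines of earlier work bear on this note.

The first concerns parameterizations of stable laws. The coefficients we use are those of Zolotarev's form (M) \cite{Zol}. The shift coefficient also appears in \cite[Remark~1.1.4]{ST}, and Janson \cite[Section~3.1]{Jan} gives the conversions. The notation $\eta$ follows Nolan \cite{Nol}. We claim no novelty for the coefficients, for the elementary identity \eqref{rule}, or for closure of stable laws under linear combinations. What we add is their use to shorten the proofs of \cite{BG}.

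The second concerns linear models. Misra and Kuruoglu \cite{MK} learn stable graphical models, using the usual rules for sums and multiples. Chouity et al.\ \cite{CHFA} compute conditional means for mixtures of two symmetric stable variables. Chen and Cao \cite{CC} identify independent hidden variables from one-dimensional projections, under an analyticity assumption. We know of no proof of the theorems of \cite{BG} other than the original one.

The third concerns characterization problems. Our proof of Proposition~\ref{hidden} borrows two classical devices: iterating a functional equation toward the origin, as in P\'olya's characterization of the Gaussian, and taking finite differences of a log cf, as in the Darmois--Skitovich theorem. See \cite{KLR} for both.

\section{Stable distribution}
Fix $0<\alpha\le2$. Write $t^\sa=\sign(t)|t|^\alpha$, put $\tau=\tan(\pi\alpha/2)$ for $\alpha\ne1$, and let $0\log0=0$. Define
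\[
\eta(t)=\begin{cases}\tau\,(t-t^\sa)&\alpha\ne1,\\ \tfrac2\pi\,t\log|t|&\alpha=1.\end{cases}
\]

\begin{defs}\cite{Nol}\label{def}
Let $|\beta|\le1$, $\gamma\ge0$ and $\delta\in\mathbb R$. We write $X\sim\St(\alpha,\beta,\gamma,\delta)$ if $E e^{\ii uX}=e^{\psi_X(u)}$, where\footnote{This is the law of the variable constructed in \cite[Def.~2.2]{BG}. For $\alpha\ne1$, the cf displayed after that construction has the sign of $\beta$ misprinted. We allow $\gamma=0$, a constant variable, so that the noise may vanish.}
\begin{equation}\label{cf}
\psi_X(u)=-|\gamma u|^\alpha-\ii\beta\,\eta(\gamma u)+\ii\delta u .
\end{equation}
\end{defs}

The identity behind the proof is the product rule
\begin{equation}\label{rule}
\eta(st)=s^\sa\eta(t)+\eta(s)\,t\qquad(s,t\in\mathbb R).
\end{equation}
For $\alpha=1$ it follows from $\log|st|=\log|s|+\log|t|$. For $\alpha\ne1$ the two terms $\pm\tau s^\sa t$ on the right cancel. Applying it to \eqref{cf} gives
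\begin{equation}\label{coef}
\psi_X(u)=-g|u|^\alpha-\ii b\,\eta(u)+\ii du,\qquad
(g,b,d)=\big(\gamma^\alpha,\ \beta\gamma^\alpha,\ \delta-\beta\eta(\gamma)\big).
\end{equation}
We call $(g,b,d)$ the \emph{coefficients} of $X$. Real triples with $g>0$ and $|b|\le g$ correspond one-to-one to parameters with $\gamma>0$. For $\alpha<2$ the law of $X$ determines the coefficients, because $\eta$ is not linear. For $\alpha=2$ we have $\eta=0$, so $\beta$ has no effect and is taken to be $0$.

\section{Linear models}
\begin{defs}(Linear-stable model)
Let $X_j\sim\St(\alpha,\beta_{x_j},\gamma_{x_j},\delta_{x_j})$ and $Z_j\sim\St(\alpha,\beta_{z_j},\gamma_{z_j},\delta_{z_j})$, $1\le j\le n$, be mutually independent, with $\gamma_{x_j}>0$. For a real $n\times n$ matrix $A$, the observations are $Y=AX+Z$.
\end{defs}
The variables may, but need not, be identically distributed. Parameters and coefficients are collected in column vectors such as $\beta_x$ and $g_x$. The symbol $\odot$ denotes the entrywise product, and scalar functions act entrywise. In particular $A^\sa=|A|^\alpha\odot\sign(A)$, and $\eta(A)$ has entries $\eta(A_{ij})$.

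The inference task is to find the marginal law of each $X_j$, given $A$ and the marginal laws of the $Y_i$ and $Z_i$. In \cite{BG} the answer is denoted $p(x_j|y)$. The formulas and the proof there use only the parameters of the $Y_i$, and no realized value of $Y$. The notation cannot mean conditioning on $Y=y$, since the theorem would then be false (Section~5). We therefore write $\beta_x$ for their $\beta_{x|y}$, and likewise for $\gamma$ and $\delta$.

\section{Main result: exact and approximate inference}
\subsection{Exact inference in stable distributions}
Both directions of the theorem use the shift correction
\begin{equation}\label{xi}
\xi=\begin{cases}
\tau\big[\beta_y\odot\gamma_y-A(\beta_x\odot\gamma_x)-\beta_z\odot\gamma_z\big]&\alpha\ne1,\\[4pt]
\tfrac2\pi\big[\beta_y\odot\gamma_y\odot\log\gamma_y-(A\odot\log|A|)(\beta_x\odot\gamma_x)&\\
\qquad{}-A(\beta_x\odot\gamma_x\odot\log\gamma_x)-\beta_z\odot\gamma_z\odot\log\gamma_z\big]&\alpha=1.
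\end{cases}
\end{equation}

\begin{theorem}\label{exact}
Consider a linear-stable model with $A$ invertible.

\noindent a) Each observation is stable, $Y_i\sim\St(\alpha,\beta_{y_i},\gamma_{y_i},\delta_{y_i})$, with
\begin{align*}
\gamma_y^\alpha&=|A|^\alpha\gamma_x^\alpha+\gamma_z^\alpha,\\
\beta_y&=\gamma_y^{-\alpha}\odot\big[A^\sa(\beta_x\odot\gamma_x^\alpha)+\beta_z\odot\gamma_z^\alpha\big],\\
\delta_y&=A\delta_x+\delta_z+\xi .
\end{align*}
b) Whenever the inverses below exist, the hidden marginals are obtained by computing, in order,
\begin{align*}
\gamma_x^\alpha&=(|A|^\alpha)^{-1}(\gamma_y^\alpha-\gamma_z^\alpha),\\
\beta_x&=\gamma_x^{-\alpha}\odot\big[(A^\sa)^{-1}(\beta_y\odot\gamma_y^\alpha-\beta_z\odot\gamma_z^\alpha)\big],\\
\delta_x&=A^{-1}(\delta_y-\delta_z-\xi).
\end{align*}
\end{theorem}

This is \cite[Thm.~4.3]{BG} with its misprints corrected. In part a) we have restored the exponents $\alpha$ inside the bracket, the term $\delta_z$, and the factor $\log\gamma_z$ in $\xi$. The printed part b) is the case $Z=0$ of ours, and it uses the same three inverses.

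\subsection{Approximate inference for stable distributions}
Now let $Z=0$, let $A$ have unit diagonal, and put $R=I-A$. Stable-Jacobi \cite[Algorithm~2(c)]{BG} stores estimates of $g_x$, $b_x$ and $\delta_x$. Starting from zero, it repeats
\begin{equation}\label{jac}
\begin{aligned}
g^{(k+1)}&=g_y-|R|^\alpha g^{(k)},\\
b^{(k+1)}&=b_y+R^\sa b^{(k)},\\
\delta^{(k+1)}&=\delta_y+R\,\delta^{(k)}-\xi^{(k)} .
\end{aligned}
\end{equation}
Its current estimates of $\gamma_x$ and $\beta_x$ are $(g^{(k)})^{1/\alpha}$ and $b^{(k)}/g^{(k)}$, and $\xi^{(k)}$ is \eqref{xi} evaluated at them.\footnote{In \cite[eq.~(6)]{BG}, the hidden $\beta$ and $\gamma$ must be read as the stored values $b$ and $g$, and the exponent inside the last logarithm must be deleted. Otherwise that update disagrees with the fixed point \cite[eq.~(5)]{BG} claimed for it.} In rounds where some entry of $g^{(k)}$ is not positive, $\xi^{(k)}$ may be given any finite value. Below, $\rho$ is the spectral radius.

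\begin{theorem}\cite[Thm.~4.5]{BG}\label{conv}
Let $Y=AX$, where the $X_j$ are independent and nonconstant, $A$ has unit diagonal, and $Y_i\sim\St(\alpha,\beta_{y_i},\gamma_{y_i},\delta_{y_i})$ for every $i$. Suppose that
\[
\rho(|R|^\alpha)<1\qquad\text{and}\qquad\rho(R)<1 .
\]
Then Stable-Jacobi has exactly one fixed point and converges to it. The resulting parameters are those of Theorem~\ref{exact}b), and they give the exact marginal laws of the $X_j$.
\end{theorem}

Here the $X_j$ are not assumed stable. The next proposition shows that they are, and it can be skipped if the model is known to be linear-stable.

\begin{prop}\label{hidden}
Under the hypotheses of Theorem~\ref{conv}, each $X_j$ is stable with exponent $\alpha$ and positive scale.
\end{prop}

\section{Examples: why the corrections are needed}
\paragraph{Conditioning.} Let $Y=X+Z$ with $X$ and $Z$ standard Cauchy. Given $Y=y$, the density of $X$ is proportional to $(1+x^2)^{-1}(1+(y-x)^2)^{-1}$. This law has finite variance and is not Gaussian, so it is not stable.

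\paragraph{Misprints.} Again let $Y=X+Z$. For $\alpha=\frac12$, $\beta_x=\beta_z=1$ and $\gamma_x=\gamma_z=4$, the printed part a) gives the impossible value $\beta_y=2$. The formula for $\delta_y$ must be symmetric in $X$ and $Z$, which requires both $\delta_z$ and $\log\gamma_z$. The printed part b) returns the law of $Y$ in this model, so it recovers that of $X$ only when $Z=0$.

\paragraph{Invertibility.} The matrix $A=\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$ is invertible, but $|A|^\alpha$ is not. Symmetric inputs with $g_x=(1,2)^T$ and with $g_x=(2,1)^T$ produce the same observed marginals. Hence no recovery formula can follow from invertibility of $A$ alone.

\paragraph{Stability of the inputs.} Keep this matrix. Write a standard Cauchy variable as $X_1+X_2$, with independent symmetric summands, by splitting its L\'evy measure between $|x|>1$ and $|x|\le1$. Both entries of $AX$ are Cauchy. However, $X_1$ is nonconstant and has an atom at $0$, so it is not stable. Thus Proposition~\ref{hidden} does not follow from linearity alone.

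\section{Conclusion and future work}
In Zolotarev's coefficients, a linear-stable model is the triangular system \eqref{sys} below. Evaluating the system gives the laws of the observations, and solving it gives the laws of the hidden variables. A natural next question is to describe all matrices for which stable observed marginals force stable inputs.

\section{Supplementary material}
\subsection{Proof of Theorem \ref{exact}}
\begin{proof}
By \eqref{rule}, a stable variable $V$ with coefficients $(g,b,d)$ satisfies, for every real $a$,
\begin{equation}\label{dil}
\psi_V(au)=-|a|^\alpha g\,|u|^\alpha-\ii\,a^\sa b\,\eta(u)+\ii\,\big(ad-\eta(a)b\big)\,u .
\end{equation}
By independence, the cf of $Y_i$ is the exponential of $\sum_j\psi_{X_j}(A_{ij}u)+\psi_{Z_i}(u)$. This sum has the form \eqref{coef}, with
\begin{equation}\label{sys}
\begin{pmatrix}g_y\\ b_y\\ d_y\end{pmatrix}=
\begin{pmatrix}|A|^\alpha&0&0\\ 0&A^\sa&0\\ 0&-\eta(A)&A\end{pmatrix}
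\begin{pmatrix}g_x\\ b_x\\ d_x\end{pmatrix}+
\begin{pmatrix}g_z\\ b_z\\ d_z\end{pmatrix}.
\end{equation}
Since $A$ has no zero row, $g_y>0$, and the triangle inequality gives $|b_y|\le g_y$. So each $Y_i$ is stable.

The first two rows of \eqref{sys} are the formulas for $\gamma_y$ and $\beta_y$. The third row says
\[
\delta_y-A\delta_x-\delta_z=\beta_y\odot\eta(\gamma_y)-\eta(A)b_x-A\big(\beta_x\odot\eta(\gamma_x)\big)-\beta_z\odot\eta(\gamma_z).
\]
For $\alpha=1$ the right side is $\xi$, term by term. For $\alpha\ne1$, inserting $\eta(t)=\tau t-\tau t^\sa$ makes it $\xi-\tau(b_y-A^\sa b_x-b_z)$, which equals $\xi$ by the second row. This proves a).

Solving the three equations of a) in order gives b), because $\xi$ does not involve $\delta_x$.
\end{proof}

The same proof covers rectangular $A$. Part a) needs only that no row is zero, and part b) holds with left inverses.

\subsection{Proof of Theorem \ref{conv}}
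\begin{proof}
The iteration matrices in \eqref{jac} are $T=-|R|^\alpha$, $R^\sa$ and $R$. The corresponding matrices $I-T$ are $|A|^\alpha$, $A^\sa$ and $A$. In each case $\sum_l\|T^l\|<\infty$, by the two spectral conditions and the entrywise bound $|(R^\sa)^l|\le(|R|^\alpha)^l$ on matrix powers. So $I-T$ is invertible. Moreover, if $v_{k+1}=Tv_k+c_k$ and $c_k\to c$, dominated convergence gives
\[
v_k=T^kv_0+\sum_{l<k}T^lc_{k-1-l}\longrightarrow(I-T)^{-1}c .
\]
By Proposition~\ref{hidden}, Theorem~\ref{exact} applies. Hence $g^{(k)}\to g_x$ and $b^{(k)}\to b_x$. Since $g_x>0$, continuity gives $\xi^{(k)}\to\xi$, and therefore $\delta^{(k)}\to A^{-1}(\delta_y-\xi)=\delta_x$. This limit is a fixed point. It is reached from every starting point, so there is no other.
\end{proof}

\subsection{Proof of Proposition \ref{hidden}}
We use the classical description of stable laws (\cite[Section~XVII.5]{Fel}, \cite[Thm.~3.3]{Jan}). Let $V$ be nonconstant, and suppose that for every $m\ge1$ the sum of $m$ independent copies of $V$ is distributed as $m^{1/\alpha}V$ plus a constant. Then $V$ is as in Definition~\ref{def}, with $\gamma>0$.

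\begin{proof}
Since $A_{jj}=1$, the cf $\varphi_j$ of $X_j$ is a factor of the cf of $Y_j$. Thus $|\varphi_j(u)|\ge\exp(-g_{y_j}|u|^\alpha)$. In particular $\varphi_j=e^{\psi_j}$ for a unique continuous $\psi_j$ with $\psi_j(0)=0$, and $\psi_{Y_i}(u)=\sum_j\psi_j(A_{ij}u)$. The Cauchy--Schwarz inequality for covariances gives
\[
|\varphi_j(v+w)-\varphi_j(v)\varphi_j(w)|^2\le(1-|\varphi_j(v)|^2)(1-|\varphi_j(w)|^2)\le4g_{y_j}^2|vw|^\alpha .
\]
Fix $s,t\in\mathbb R$ and write $Df(u)=f((s+t)u)-f(su)-f(tu)$. Taking $v=su$ and $w=tu$ shows that $e^{D\psi_j(u)}-1=O(|u|^\alpha)$ as $u\to0$. Since $D\psi_j(u)\to0$, also $D\psi_j(u)=O(|u|^\alpha)$.

Fix an integer $m\ge1$, and put $f_j(u)=m\psi_j(u)-\psi_j(m^{1/\alpha}u)$ and $F_j=Df_j$. Then $|F_j(u)|\le C|u|^\alpha$ for all $j$ and all small $u$. By \eqref{dil}, the function
\[
\sum_jf_j(A_{ij}u)=m\psi_{Y_i}(u)-\psi_{Y_i}(m^{1/\alpha}u)
\]
is linear in $u$. Applying $D$ yields
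\[
F_i(u)=-\sum_{j\ne i}F_j(A_{ij}u).
\]
Iterating $k$ times expresses $F_i(u)$ as a sum of terms $\pm F_j(pu)$, where each $p$ is a product of $k$ off-diagonal entries of $A$. The sum of the numbers $|p|^\alpha$ is the $i$th row sum $\varepsilon_k$ of $(|R|^\alpha)^k$, which tends to $0$. For fixed $u$ and large $k$, every $pu$ is therefore small, and $|F_i(u)|\le C\varepsilon_k|u|^\alpha$. Hence $F_i=0$.

As $s$ and $t$ were arbitrary, $f_i$ is additive. It is also continuous and satisfies $f_i(-u)=\overline{f_i(u)}$, so $f_i(u)=\ii\lambda u$ for some real $\lambda$. Thus $\varphi_i(u)^m=\varphi_i(m^{1/\alpha}u)e^{\ii\lambda u}$, and the classical description applies to $X_i$.
\end{proof}

\subsection{Comparison to previous work}
The original proof of the exact inference theorem rests on the quoted rules for scaling a stable variable and for adding two of them \cite[Prop.~2.1]{BG}. Those rules already contain the nonlinear shift correction. The proof extends them to $n$ summands without writing out the induction, derives the three parameters separately, and carries two cases through the matrix algebra for the shift. It treats only $Z=0$.

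The proof here consists of \eqref{rule}, \eqref{coef} and Section~7.1. It starts from the cf, handles all summands and the noise at once, and obtains the three parameters from one equation. Once \eqref{rule} is checked, the system \eqref{sys} solves the inference problem with no case distinction. The two cases return only when the answer is rewritten in the notation \eqref{xi} of \cite{BG}.

\end{document}
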